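# The Value of Knowing the Horizon in Incentivized Exploration under Reward Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

We study incentivized exploration for the multi-armed bandit (MAB) problem in which a payment $x$ inflates the player's feedback by $lx$, with $l$ unknown. We ask whether it matters that the principal knows the horizon $T$. Let $H\log T$ be the optimal regret for Gaussian rewards without drift. If the horizon is unknown, the optimal regret and compensation are asymptotically exactly $(1+l)^2H\log T$ and $(1+l)H\log T$, and plain UCB attains both. If the horizon is known, we give a policy whose regret is asymptotically at most $((1+\varepsilon)H+A_\varepsilon)\log T$, where $A_\varepsilon$ depends only on $\varepsilon$, and whose compensation is at most this bound *divided* by $1+l$. Both dependences on $l$ are optimal. Knowing the horizon can thus be worth an arbitrarily large factor, and it decides whether drift raises or lowers the cost of exploration.

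## 1 Introduction

In many applications of the multi-armed bandit (MAB) problem, the party that wants to learn is not the party that acts. An online store (the principal) wants to find its best product, while each customer (a player) buys the product with the highest rating. The store can induce exploration by paying the customer the difference in ratings (Frazier et al. 2014; Wang and Huang 2018).

Liu et al. (2020) pointed out that such payments also inflate the reviews. For a drift function with Lipschitz constant $l$, they proved that UCB has regret $\mathcal O((1+l)^2\log T)$ and compensation $\mathcal O((1+l)\log T)$. They left open both the lower bounds under drift and the possibility of using drift to save money.

A natural response to drift is to measure it and subtract it. The principal cannot choose the payments freely, however, because the ratings determine them. Once the ratings settle, each arm is always offered at nearly the same price. A poor arm with inflated reviews then looks like a nearly optimal arm with honest reviews. So drift has to be measured early, and the confidence needed from that measurement depends on how long the process will run.

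In this paper, we ask whether the cost of drift depends on the principal's knowing the horizon. Write $H=\sum_{i\ne1}2/\Delta_i$, where $\Delta_i$ is the gap of arm $i$. For linear drift we obtain the following coefficients of $\log T$.

| | Regret | Compensation |
|---|---|---|
| Unknown horizon, exact optimum (Theorem 1) | $(1+l)^2H$ | $(1+l)H$ |
| Known horizon, upper bound (Theorem 2) | $(1+\varepsilon)H+A_\varepsilon$ | $\dfrac{(1+\varepsilon)H+A_\varepsilon}{1+l}$ |
| Known horizon, lower bound (Theorem 3) | $H$ | $\dfrac{W}{1+l}$ |

Here $W>0$ depends only on the mean rewards. Theorem 1 also gives the exact constants for every time-invariant nonlinear drift function.

### Related Work

Frazier et al. (2014) studied paid exploration in a Bayesian discounted model. Wang and Huang (2018) introduced the payment rule used here and proved logarithmic upper and lower bounds on compensation without drift. Theorem 3 borrows their idea of bounding prices through the empirical mean of the best arm. The closest work is Liu et al. (2020), whose bound on the cumulative drift of UCB we reuse in Lemma 5. Their model has been extended to non-stationary bandits (Chakraborty and Chen 2024) and Lipschitz bandits (Chakraborty et al. 2025). These papers give upper bounds that tolerate drift. We know of no earlier work that determines the optimal dependence on the drift or shows that drift can lower compensation.

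Related work also includes studies of unknown horizons. In ordinary Gaussian bandits, the bound of Lai and Robbins (1985) is attained without knowing $T$, and doubling tricks preserve logarithmic regret up to a constant factor (Besson and Kaufmann 2018). The horizon is known to matter for the tails of the regret (Salomon and Audibert 2011) and when the best arm itself depends on $T$ (Amichay and Mansour 2025). Our separation concerns expected regret with a fixed best arm.

The obstacle we meet resembles incomplete learning in adaptive control and pricing, where converging inputs stop revealing a slope (Lai and Robbins 1982; den Boer and Zwart 2014). There the learner can perturb the input directly. Our principal must vary it through the order of the pulls. Our policy ends with a test and a fallback to UCB, as in Lattimore and Szepesvári (2017).

## 2 Model, Notation, and Algorithm

There are $K\ge2$ arms with unknown means $\mu\in(0,1)^K$. Rewards are independent and normal with variance one, as in the experiments of Liu et al. (2020). For the analysis, label the unique best arm $1$, and put $\Delta_i=\mu_1-\mu_i$ and $\Delta=\min_{i\ne1}\Delta_i$. Ties are broken by a fixed order of the arms.

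**Assumption 1.** The unknown drift function $f:[0,\infty)\to[0,\infty)$ is non-decreasing and $l$-Lipschitz, with $f(0)=0$. *Linear drift* means $f(x)=lx$.

At the start of a round, let $n_i$, $B_i$ and $C_i$ be the number of pulls, the total drift and the total compensation of arm $i$. Let $\hat\mu_{i,k}$ be the average of its first $k$ true rewards, and write $\hat\mu_i=\hat\mu_{i,n_i}$. The public *rating* of arm $i$ is its average feedback $\bar\mu_i=\hat\mu_i+B_i/n_i$. The *leader* is the arm with the highest rating, and $M_t$ is that rating in round $t$.

> **Algorithm 1: Incentivized MAB under Reward Drift** (Liu et al. 2020)
>
> Each arm is first pulled once without payment. In each later round $t$:
> 1. The principal selects an arm $I_t$ and pays the price $x_t=M_t-\bar\mu_{I_t}$.
> 2. The player receives the reward $r_t$ and reports only $r_t+f(x_t)$.

Let $N_i$ be the number of pulls of arm $i$ in $T$ rounds. The regret and compensation are
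$$R(T)=\sum_i\Delta_iN_i,\qquad C(T)=\sum_{t\le T}x_t.$$
A policy may depend on $T$, and it is *anytime* if it does not. It is *consistent under $f$* if, with drift $f$, it has $\mathbb E R(T)=o(T^\alpha)$ for every $\mu$ and every $\alpha>0$.

We draw each arm's reward sequence in advance and use the same sequences for all $T$. We write $L=\log T$ and $z^\pm=\max(\pm z,0)$. Unless stated otherwise, asymptotic notation refers to $T\to\infty$ with all other parameters fixed. The variable
$$w=\sup_{i,k}\hat\mu_{i,k}-\inf_{i,k}\hat\mu_{i,k}$$
has Gaussian tails, since $\Pr(w>1+2z)\le2K\sum_{k\ge1}e^{-kz^2/2}$.

Finally, let $g$ be the inverse of $x\mapsto x+f(x)$, and put $g_i=g(\Delta_i)$. For linear drift, $g_i=\Delta_i/(1+l)$.

## 3 Regret and Compensation Analysis

We begin with three properties of the ratings that hold under every policy. All lemmas are proved in the supplementary material.

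**Lemma 1.** All prices $x_t$ and all average drifts $B_i/n_i$ are at most $X=(1+l)^{Kl+1}w$.

**Lemma 2.** Fix $\theta\ge0$ and put $D=B_i-n_if(\theta)$. Consider a pull of arm $i$ with $n_i\ge l$.

- (a) If $x_t=0$ or $M_t-\hat\mu_i\le\theta+f(\theta)$, then $D^+$ does not increase.
- (b) If $M_t-\hat\mu_i\ge\theta+f(\theta)$, then $D^-$ does not increase.

For linear drift the same holds with $D=C_i-n_i\theta$.

**Lemma 3.** The following hold almost surely in an infinite run. If $M_t\to m$ and arm $i$ is pulled infinitely often, then $\bar\mu_i\to m-g(m-\mu_i)$. If every arm is pulled infinitely often, then $M_t\to\mu_1$, and hence $\bar\mu_i\to\mu_1-g_i$ for every $i$.

Thus $g_i$ is both the apparent gap of arm $i$ and its long-run price.

### 3.1 Anytime policies and UCB

Incentivized UCB selects the arm maximizing $\bar\mu_i+\sqrt{2\log t/n_i}$. It makes no correction for drift. To show that no anytime policy does better, we need a change-of-measure lemma and a rough bound for UCB.

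**Lemma 4.** Suppose a policy is consistent under $f'$, and $i$ is the unique best arm of $\mu'$. Run the policy on $(\mu,f)$ and put
$$d_t=\mu_{I_t}+f(x_t)-\mu'_{I_t}-f'(x_t),\qquad V_T=\sum_{t\le T}d_t^2.$$
Then $\Pr(V_T\le2(1-\delta)L,\ N_i\le T/2)\to0$ for every $\delta>0$.

**Lemma 5.** Let $\tau$ be the least integer $t\ge1$ such that $\hat\mu_{1,k}+\sqrt{2\log t/k}\ge\mu_1-\Delta/2$ for all $k$. Let $\nu$ be the least positive integer such that $|\hat\mu_{i,k}-\mu_i|\le\Delta/4$ for all $i$ and all $k\ge\nu$. Then $\mathbb E(\tau+\nu)<\infty$ and $\Pr(\tau>T)=\mathcal O(1/T)$.

Suppose a run consists of an initial part in which at most $t_0$ rounds are paid or suboptimal, followed by a possibly empty part that uses UCB. Then
$$R(T)+C(T)=\mathcal O\big(\tau+\nu+(1+w)t_0+L\big).$$

**Theorem 1.** Let $f$ satisfy Assumption 1. Every anytime policy that is consistent both under $f$ and under zero drift satisfies, on $(\mu,f)$,
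$$\liminf_{T\to\infty}\frac{\mathbb ER(T)}{\log T}\ge\sum_{i\ne1}\frac{2\Delta_i}{g_i^2},\qquad \liminf_{T\to\infty}\frac{\mathbb EC(T)}{\log T}\ge\sum_{i\ne1}\frac{2}{g_i}.$$
For incentivized UCB, both ratios converge to these bounds for every $(\mu,f)$. For linear drift the bounds are $(1+l)^2H$ and $(1+l)H$.

*Proof.* We first show that the policy almost surely pulls every arm infinitely often. Otherwise, for some $i$ and $k$, arm $i$ is pulled at most $k$ times with positive probability. This event involves only the first $k$ rewards of arm $i$. It therefore keeps a positive probability when $\mu_i$ is changed to make arm $i$ the best. The regret is then linear, contradicting consistency.

By Lemma 3, arm $1$ is eventually the leader, and the price of each arm $i\ne1$ tends to $g_i$. In particular,
$$C(T)=(1+o(1))\sum_{i\ne1}g_iN_i\quad\text{almost surely.}\tag{1}$$

Fix $i\ne1$ and a small $\delta>0$. Apply Lemma 4 with
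$$f'=0,\qquad\mu_i'=\mu_1+\delta,\qquad\mu'_j=\mu_1-g_j\quad(j\ne i).$$
Along pulls of arm $1$, $d_t$ is eventually zero. Since $\mu_j+f(g_j)=\mu_1-g_j$, it tends to $-(g_i+\delta)$ along pulls of arm $i$ and to zero along pulls of the remaining arms. So almost surely
$$V_T=(g_i+\delta)^2N_i+o\Big(\sum_{j\ne1}N_j\Big).$$
For every constant $A$, it follows that
$$\Pr\Big(N_i\le\frac{2(1-2\delta)L}{(g_i+\delta)^2},\ \max_{j\ne1}N_j\le AL\Big)\to0.$$

Choose $A$ so that $A\min_{j\ne1}g_j$ exceeds both claimed constants. If some $j\ne1$ has $N_j>AL$, then $R(T)$ and $\sum_jg_jN_j$ both exceed their claimed bounds. Otherwise, outside an event of vanishing probability, every $i\neq 1$ has $N_i>2(1-2\delta)L/(g_i+\delta)^2$. Using (1), taking expectations and letting $\delta\to0$ proves the lower bounds.

Now consider UCB. The ratings are bounded by Lemma 1, so an arm pulled finitely often would have an index tending to infinity. On the other hand, in infinitely many rounds the selected arm has $n_i\ge t/(2K)$, and hence a bounded index. So every arm is pulled infinitely often, and Lemma 3 and (1) apply.

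At the last pull of an arm $i\ne1$ up to time $T$, we have $\sqrt{2L/n_i}\ge\bar\mu_1-\bar\mu_i=g_i+o(1)$. Thus $\limsup N_i/L\le2/g_i^2$ almost surely. By Lemma 5, $(R(T)+C(T))/L$ is dominated by an integrable variable. The reverse Fatou lemma gives the matching upper bounds. ∎

### 3.2 A policy that knows the horizon

From now on the drift is linear. Algorithm 2 prevents the ratings from settling by leaving the leader unpulled for a while. It samples one arm $j$ at the resulting price, lets the top rating move to $\mu_1$, and samples $j$ again at a different price. The two blocks give a lower confidence bound $\lambda$ for $l$.

> **Algorithm 2: Incentivized Exploration with Early Calibration**
>
> Input: $T$ and $a\ge1$. Put $s=\lceil\sqrt L\rceil$. The initial pulls and all payments follow Algorithm 1.
>
> 1. For $s$ rounds, pull the least-pulled arm other than the leader. Let $m$ be the top rating at the end, let $j$ be the first arm other than the leader, and put $n=\lceil aL/(1+|m|)\rceil$.
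> 2. Pull $j$ for $n$ rounds. Let $x'$ and $y'$ be the average price and feedback in these rounds.
> 3. Pull every arm $s$ times. Then pull the current leader for $K\lceil L^2\rceil$ rounds (the *greedy run*). Let $c$ be the most-pulled arm.
> 4. Pull $j$ for $n$ rounds, with average price $x''$ and feedback $y''$. Put $\lambda=0$ if $x'=x''$, and otherwise
> $$\lambda=\Big(\frac{y'-y''}{x'-x''}-\frac{2\sqrt{L/n}}{|x'-x''|}\Big)^+.$$
> 5. In each remaining round, if $c$ is not the leader, pull the leader. Otherwise pull an arm $i\ne c$ satisfying
> $$\bar\mu_i-\lambda C_i/n_i+\sqrt{2L/n_i}\ge\bar\mu_c,\tag{2}$$
> or pull $c$ if there is no such arm. After $\lceil L^2\rceil$ pulls of arms other than $c$ in this step, switch permanently to UCB.

The two prices are well separated when $m$ is not close to $\mu_1$. The next lemma shows that the contrary case is rare enough to absorb a regret factor of $(1+l)^2$, uniformly in $l$.

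**Lemma 6.** Run Step 1 forever. Almost surely, the leader and its rating $m_\infty$ eventually stop changing, every other arm $i$ is pulled infinitely often, and its price tends to $(m_\infty-\mu_i)/(1+l)>0$. Moreover, for every $\delta>0$ there is $\rho\in(0,1)$, depending only on $\delta$, such that for all $K$, $\mu$ and $l$,
$$(1+l)^2\Pr(|m_\infty-\mu_1|<\rho)\le\delta.$$

**Theorem 2.** For every $\varepsilon\in(0,1)$ there are constants $a$ and $A_\varepsilon$, depending only on $\varepsilon$, such that for all $K$, $\mu$ and $l\ge0$, Algorithm 2 satisfies
$$\limsup_{T\to\infty}\frac{\mathbb ER(T)}{\log T}\le(1+\varepsilon)H+A_\varepsilon,\qquad\limsup_{T\to\infty}\frac{\mathbb EC(T)}{\log T}\le\frac{(1+\varepsilon)H+A_\varepsilon}{1+l}.$$

*Proof.* Put $\eta=L^{-1/8}$ and $Z=y'-y''-l(x'-x'')$. The rounds of Steps 2 and 4 are determined at the end of Step 1. Conditionally on the history at that point, $Z$ is therefore $\mathcal N(0,2/n)$. Let $\mathcal G$ be the event that
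$$|Z|\le2\sqrt{L/n},\qquad w\le L^{1/4},\qquad|\hat\mu_{i,k}-\mu_i|\le\eta\ \text{ for all $i$ and all }k\ge s.$$
The first condition fails with probability at most $1/T$. By Gaussian tail bounds, $\Pr(\mathcal G^c)$ decays faster than every power of $1/L$. The first condition also implies
$$0\le l-\lambda\le\frac{4\sqrt{L/n}}{|x'-x''|}.\tag{3}$$
So on $\mathcal G$, the ratio $\kappa=(1+l)/(1+\lambda)$ lies in $[1,1+l]$. In parts (i)–(iii) we work on $\mathcal G$ with $T$ large.

**(i) The top rating.** Let $Q_i$ be the compensation paid for arm $i$ before the greedy run, and put $Q=\sum_iQ_i$ and $q=(1+l)Q/L$. Lemma 1 gives $q=\mathcal O(w)$ and $Q=\mathcal O(L^{5/4})$.

From the start of the greedy run, $M_t\ge\bar\mu_1\ge\mu_1-\eta$. An arm $i\ne1$ can therefore lead only if
$$lC_i/n_i\ge\Delta_i-2\eta.\tag{4}$$
During the greedy run $C_i=Q_i$, so (4) permits only $\mathcal O(L^{5/4})$ pulls of suboptimal arms. Hence $c=1$.

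At the last pull of arm $1$ in the greedy run, $n_1\ge L^2$, so the top rating is at most $\mu_1+\eta+lQ/L^2\le\mu_1+2\eta$. In the rest of that run no average drift increases, and each $\hat\mu_i$ changes by at most $2\eta$. All ratings thus end at most $\mu_1+4\eta$.

At a paid pull in Step 4, the leader is an arm other than $j$, and its rating has not changed since the greedy run. At a paid pull in Step 5, the leader is arm $1$, for which $n_1\ge L^2$ and $C_1=\mathcal O(L^{5/4})$. Consequently, from the start of the greedy run until any switch to UCB,
$$M_t-\hat\mu_i\ge\Delta_i-2\eta\ \text{ at every pull of }i,\qquad M_t-\hat\mu_i\le\Delta_i+5\eta\ \text{ at every paid pull of }i.\tag{5}$$
Put $\theta_i=(\Delta_i+5\eta)/(1+l)$. By Lemma 2(a), $(C_i-n_i\theta_i)^+$ does not increase during this period. In particular,
$$C_i\le n_i\theta_i+Q_i.\tag{6}$$

**(ii) The cost in terms of $\kappa$.** Fix $i\ne1$, and first count its pulls as the leader during this period. For large $T$ we have $\Delta_i-2\eta>l\theta_i$. By (4), $C_i-n_i\theta_i$ is positive before each such pull, and the pull lowers it by $\theta_i$. There are thus at most $Q_i/\theta_i+1$ such pulls. Summed over the arms, their regret is at most $qL+K$.

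Next suppose $i$ is pulled because of (2). The left side of (2) equals $\hat\mu_i+(l-\lambda)C_i/n_i+\sqrt{2L/n_i}$. Using (6) and $(l-\lambda)/(1+l)=1-1/\kappa$, we obtain
$$\frac{\Delta_i}{\kappa}-7\eta\le\sqrt{\frac{2L}{n_i}}+\frac{lQ_i}{n_i}.$$
Solving this quadratic inequality in $\sqrt{n_i}$ gives
$$\Delta_in_i\le(1+o(1))\,\kappa^2\Big(\sqrt{2L/\Delta_i}+\sqrt{lQ_i}\Big)^2.$$
Both kinds of pulls number $\mathcal O(L^{5/4})$, so the switch to UCB never occurs.

All remaining suboptimal pulls number at most $2n+\mathcal O(s)$. Summing over the arms with Minkowski's inequality yields
$$R(T)/L\le(1+o(1))\,\kappa^2(\sqrt H+\sqrt q)^2+q+2a+o(1).\tag{7}$$
For compensation, apply (6) to the suboptimal arms. After Step 3, arm $1$ is paid for only in Step 4, at most $5\eta$ per pull by (5). Hence
$$(1+l)C(T)/L\le(1+o(1))R(T)/L+q+o(1).\tag{8}$$
The $o(1)$ terms in (7) and (8) are deterministic. So on $\mathcal G$, both left sides are $\mathcal O(1+w)$.

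**(iii) The calibration.** Fix reward sequences for which Lemma 6 holds and $w<\infty$. Limits in this part are taken along the horizons for which $\mathcal G$ holds.

For all large $T$, the leader stops changing during Step 1, so $m=m_\infty$ and $j$ does not depend on $T$. The successive prices of $j$ then depend only on its own record and on $m$. Step 2 therefore reproduces its prices in the infinite run of Lemma 6.

Put $h=(m-\mu_j)/(1+l)$. Since $s=o(n)$ and prices are bounded, $x'\to h$. For the same reason, $C_j/n_j$ at the start of the greedy run tends to $h$, and
$$q\to\frac{a(m-\mu_j)}{1+|m|}\le a.\tag{9}$$

The prices in Step 4 are $x_t=M_t-\hat\mu_j-lC_j/n_j$. There are two cases to examine.

- Suppose $m>\mu_1$, so that $h>g_j$. Put $\theta=(\Delta_j-2\eta)^+/(1+l)$. The inequality $C_j/n_j\ge\theta$ holds at the start of the greedy run. It persists by (5) and Lemma 2(b), or trivially if $\theta=0$. So every price in Step 4 is at most $\Delta_j+5\eta-l\theta\le g_j+7\eta$.
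- Suppose $m<\mu_1$, so that $h<g_j$. The inequality $C_j/n_j\le\theta_j$ holds at the start of the greedy run and persists by Lemma 2(a). So every price in Step 4 is at least $\Delta_j-2\eta-l\theta_j\ge g_j-7\eta$.

In either case, $\liminf|x'-x''|\ge|h-g_j|=|m-\mu_1|/(1+l)$.

Take $\rho$ from Lemma 6 with $\delta=\varepsilon/5$. If $z=|m-\mu_1|\ge\rho$, then $L/n\le(2+z)/a$, and (3) gives
$$\limsup\Big(1-\frac1\kappa\Big)\le\frac{4\sqrt{2+z}}{z\sqrt a}\le\frac7{\rho\sqrt a}.$$
Choose $a$, depending only on $\varepsilon$, so that this implies $\limsup\kappa^2\le1+\varepsilon/5$. If $z<\rho$, use $\kappa\le1+l$.

By Lemma 6, the resulting bound on $\limsup\kappa^2$ has expectation at most $1+2\varepsilon/5$. Now apply (7)–(9) and the reverse Fatou lemma. The upper limits of $\mathbb E[R(T);\mathcal G]/L$ and $(1+l)\mathbb E[C(T);\mathcal G]/L$ are both at most
$$(1+2\varepsilon/5)(\sqrt H+\sqrt a)^2+4a\le(1+\varepsilon)H+16a/\varepsilon.$$
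We take $A_\varepsilon=16a/\varepsilon$.

**(iv) The contribution of $\mathcal G^c$.** Let $\mathcal E$ be the event that $\lambda\le l$, that $\tau\le T$, and that either $c=1$ or $\bar\mu_c\le\mu_1-\Delta/2$ at the start of Step 5.

At that point $n_c\ge L^2$ and $C_c=\mathcal O(wL)$. So the last condition can fail only if $w=\Omega(L)$, or if $\hat\mu_{i,k}>\mu_i+\Delta/4$ for some $i$ and some $k\ge L^2$. Both have probability $e^{-\Omega(L^2)}$. With (3) and Lemma 5, this gives $\Pr(\mathcal E^c)=\mathcal O(1/T)$.

Suppose $\mathcal E$ holds. If $c\ne1$, then arm $1$ always satisfies (2). So Step 5 never pulls $c$ before the switch, which occurs within $\mathcal O(L^2)$ rounds. If $c=1$, only $\mathcal O(L^2)$ rounds before any switch are paid or suboptimal. In both cases Lemma 5 gives
$$R(T)+C(T)=\mathcal O(\tau+\nu+(1+w)L^2).$$
The integrability of $\tau+\nu$ and the Cauchy–Schwarz inequality show that $\mathcal E\cap\mathcal G^c$ contributes $\mathcal O(1)$.

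Finally, in every run only $\mathcal O(L^2)$ rounds before the switch are paid, and a UCB pull of arm $i$ costs at most $\sqrt{2L/n_i}$. So $R(T)+C(T)=\mathcal O(T+wL^2)$ always, and $\mathcal E^c$ also contributes $\mathcal O(1)$. ∎

### 3.3 Lower bounds for a known horizon

Put $m_*=\inf_k\hat\mu_{1,k}$ and
$$W=\sum_{i\ne1}\frac{2\,\mathbb E(m_*-\mu_i)^+}{\Delta_i^2}.$$
A Gaussian random walk with positive mean stays positive with positive probability. Hence $\Pr(m_*\ge\mu_i+\Delta_i/2)>0$ for each $i\neq1$, and $W>0$.

**Theorem 3.** Suppose a policy, which may depend on $T$, is consistent under every linear drift. Then for all $\mu$ and $l$,
$$\liminf_{T\to\infty}\frac{\mathbb ER(T)}{\log T}\ge H,\qquad\liminf_{T\to\infty}\frac{\mathbb EC(T)}{\log T}\ge\frac W{1+l}.$$
If $l>0$ and $\mathbb EC(T)=\mathcal O(\log T)$, the first inequality is strict.

*Proof.* Fix $i\ne1$. Apply Lemma 4 with the same drift, changing only $\mu_i$ to a value slightly above $\mu_1$. Since $V_T=(\mu_i'-\mu_i)^2N_i$, we obtain
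$$\Pr\big(N_i<2(1-\delta)L/\Delta_i^2\big)\to0\quad\text{for every }\delta>0.\tag{10}$$
This proves the regret bound.

Drift is non-negative, so $M_t\ge m_*$ at all times. Put $\theta=(m_*-\mu_i-\delta)^+/(1+l)$. Choose a random $k_0\ge\max(l,1)$, not depending on $T$, such that $\hat\mu_{i,k}\le\mu_i+\delta$ for all $k\ge k_0$. Then at the end of the run,
$$C_i\ge\theta(N_i-k_0).\tag{11}$$
This follows from Lemma 2(b) if $\theta>0$, and is trivial otherwise. The compensation bound follows from (10), (11) and Fatou's lemma, on letting $\delta\to0$.

For strictness, fix $i\ne1$ and put $\theta=\Delta_i/(4(1+l))$. By the same argument, there are constants $k_0$ and $X_0$, and an event of probability $2p>0$, on which $X\le X_0$ and (11) holds for all $T$. By Markov's inequality, there is a constant $A$ such that this event and $C(T)\le AL$ hold together with probability at least $p$.

Now use the alternative with $\mu'_i=\mu_1+\delta$ and drift coefficient $l-\gamma$, where $0<\gamma<l$. Then
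$$V_T=(\Delta_i+\delta)^2N_i-2\gamma(\Delta_i+\delta)C_i+\gamma^2\sum_tx_t^2.$$
On the joint event above, if also $|N_i\Delta_i^2/(2L)-1|\le\delta$, then
$$\frac{V_T}L\le2(1+\delta)\Big(1+\frac\delta{\Delta_i}\Big)^2-\frac{4\gamma\theta(1-\delta)}{\Delta_i}+\gamma^2X_0A+o(1).$$
Choose $\gamma$ and then $\delta$ so small that the limit of the right side is below $2$. By Lemma 4, this case has vanishing probability. With (10), it follows that $N_i>2(1+\delta)L/\Delta_i^2$ with probability at least $p-o(1)$. Using (10) again on the complement gives $\liminf\mathbb EN_i/L\ge2(1+p\delta)/\Delta_i^2$. ∎

### 3.4 Discussion of Results

For fixed means and growing $l$, the optimal regret coefficient is $\Theta((1+l)^2)$ with an unknown horizon and $\Theta(1)$ with a known one. The optimal compensation coefficients are $\Theta(1+l)$ and $\Theta(1/(1+l))$. So linear drift can be used to reduce compensation, as Liu et al. (2020) asked, but no consistent anytime policy can do so. By Theorem 3, the bound of Theorem 2 cannot be improved to exactly $H$.

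Rough knowledge of the horizon suffices. Regret and compensation are non-decreasing in time, so running Algorithm 2 with a guess between $T$ and $T^p$ multiplies its bounds by at most $p$. Doubling tricks fail because restarting the policy does not reset the ratings.

Theorem 1 also bears on the suggestion of Liu et al. that randomized policies have regret only linear in $l$. In the Gaussian model this is impossible for any consistent anytime policy. Their $\varepsilon$-Greedy policy is tuned using the gap. Their Thompson Sampling bound involves the smallest gap between ratings, which itself depends on $l$: by Lemma 3, the gap between the top two ratings tends to $\Delta/(1+l)$ whenever all arms are pulled infinitely often.

Our results are asymptotic for a fixed instance. They use unclipped Gaussian feedback and the exact payment rule of Algorithm 1. The constant $A_\varepsilon$ from our proof is large, and we have not tried to optimize it.

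## 4 Numerical Examples

We evaluate Theorem 1 on the instance $\mu=(0.9,0.8,\dots,0.1)$ of Liu et al. (2020), for which $H\approx54.4$. The entries are the optimal anytime coefficients of $\log T$, computed from the formulas without simulation.

| $l$ | 0 | 0.1 | 0.4 | 0.7 | 1.1 |
|---|---|---|---|---|---|
| Regret | 54 | 66 | 107 | 157 | 240 |
| Compensation | 54 | 60 | 76 | 92 | 114 |

The limiting ratio of regret to compensation for UCB is $1+l$, which rises from $1$ to $2.1$ over this range. In the finite-horizon experiments in their Table 1, the ratio is $1.26$ at $l=0$ and $2.02$ at $l=1.1$.

## 5 Conclusion

Under reward drift, UCB is exactly optimal in both regret and compensation among consistent anytime policies. A principal who knows the horizon can measure a linear drift before the ratings settle. The regret coefficient then stays bounded as the drift grows, and the compensation coefficient tends to zero. It remains open to find the exact constants for a known horizon, and to determine which nonlinear drifts allow a similar calibration.

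## Supplementary Material

**Fact 1.** A standard normal variable $\xi$ satisfies $\Pr(|\xi|>z)\le e^{-z^2/2}$ for $z\ge0$.

**Fact 2** (Sparre Andersen; see Feller 1971, Chapter XII). For a random walk with i.i.d. continuous symmetric steps, the first $N$ partial sums are all negative with probability $\binom{2N}N4^{-N}\le N^{-1/2}$.

**Proof of Lemma 1.** Put $\beta_i=B_i/n_i$ and $U=\max(lw,\beta_1,\dots,\beta_K)$. Initially $U=lw$. The price of arm $i$ is at most $w+U-\beta_i$. After a pull with $n_i\ge l$, the new value of $\beta_i$ is therefore at most
$$\frac{(n_i-l)\beta_i+lU+lw}{n_i+1}\le U.$$
After a pull with $n_i<l$, it is at most $\max(\beta_i,\,l(w+U))\le(1+l)U$. There are at most $Kl$ such pulls after initialization. Hence $U\le(1+l)^{Kl}lw$, and $w+U\le X$. ∎

**Proof of Lemma 2.** The pull changes $D$ by $f(x_t)-f(\theta)$, and
$$x_t-\theta=\big(M_t-\hat\mu_i-\theta-f(\theta)\big)-D/n_i.$$
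In case (a), $x_t-\theta\le D^-/n_i$. The change is then at most $lD^-/n_i\le D^-$, so the new value of $D$ is at most $D^+$. In case (b), the change is at least $-D^+$, so the new value is at least $-D^-$.

For linear drift, $D=C_i-n_i\theta$ changes by $(M_t-\hat\mu_i-(1+l)\theta)-lD/n_i$, and the same bounds apply. ∎

**Proof of Lemma 3.** Work on the event that $\hat\mu_{i,k}\to\mu_i$ for all $i$. Put $\underline M=\liminf M_t$ and $\overline M=\limsup M_t$, which are finite by Lemma 1. Suppose $i$ is pulled infinitely often. Then $\underline M\ge\mu_i$.

If $\theta>g(\overline M-\mu_i)$, then Lemma 2(a) eventually applies, so $\limsup B_i/n_i\le f(\theta)$. If $0\le\theta<g(\underline M-\mu_i)$, then Lemma 2(b) gives $\liminf B_i/n_i\ge f(\theta)$. Using $B_i\ge0$ and $f(g(z))=z-g(z)$, we get
$$\underline M-g(\underline M-\mu_i)\le\liminf\bar\mu_i\le\limsup\bar\mu_i\le\overline M-g(\overline M-\mu_i).$$
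This proves the first claim. If every arm is pulled infinitely often, maximizing over $i$ gives $\overline M\le\overline M-g(\overline M-\mu_1)$. Hence $\overline M=\mu_1\le\underline M$. ∎

**Proof of Lemma 4.** Let $F$ be the event in the statement, and let $\Pr'$ denote probability under $(\mu',f')$. Prices are functions of the observed history, and hence so is $F$. Consistency gives $\Pr'(F)\le T^{-1+o(1)}$.

The log-likelihood ratio of the history is $\sum_td_t\xi_t+V_T/2$, where $\xi_t=r_t-\mu_{I_t}$. The martingale $\sum_td_t\xi_t\,\mathbb I(V_t\le2L)$ has variance at most $2L$. By Chebyshev's inequality, it exceeds $\delta L/2$ with probability $\mathcal O(1/L)$. Outside that event, the likelihood ratio on $F$ is at most $T^{1-\delta/2}$. Therefore $\Pr(F)\le\mathcal O(1/L)+T^{1-\delta/2}\Pr'(F)\to0$. ∎

**Proof of Lemma 5.** By Fact 1 and union bounds, $\nu$ has exponential tails, and
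$$\Pr(\tau>t)\le\sum_{k\ge1}\exp\Big(-\frac k2\Big(\frac\Delta2+\sqrt{\frac{2\log t}k}\Big)^2\Big)\le\frac8{\Delta^2t}\,e^{-\Delta\sqrt{(\log t)/2}}.$$
The last expression is summable in $t$, which proves the first claims.

A UCB pull of arm $i$ costs at most $\sqrt{2L/n_i}$. So $C_i\le Xt_0+2\sqrt{2Ln_i}$, and $B_i\le lC_i$. If UCB pulls $i\ne1$ in a round $t\ge\tau$ with $n_i\ge\nu$, then comparing its index with that of arm $1$ gives
$$\frac\Delta4\le\frac{lXt_0}{n_i}+(2l+1)\sqrt{\frac{2L}{n_i}}.$$
Thus $n_i=\mathcal O(wt_0+L)$ at such a pull. The total number $N$ of suboptimal pulls is therefore $\mathcal O(\tau+\nu+(1+w)t_0+L)$.

UCB pays for arm $1$ only when it has fewer pulls than the leader, and so only while $n_1\le N$. Hence $R(T)\le N$ and
$$C(T)\le Xt_0+2K\sqrt{2LN}\le Xt_0+K(2L+N).\qquad∎$$

**Proof of Lemma 6.** The leader is never pulled, so $M_t$ is non-decreasing. By Lemma 1 it has a finite limit $m_\infty$, which bounds every rating ever posted.

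If $i$ is pulled infinitely often, then $m_\infty\ge\sup_k\hat\mu_{i,k}>\mu_i$ almost surely, by Fact 2. By Lemma 3, its price tends to $(m_\infty-\mu_i)/(1+l)>0$. So eventually the leader is an arm that is pulled only finitely often. After the last pulls of all such arms, the leader and its rating are eventually constant. The rule of Step 1 then pulls all other arms infinitely often.

For the second claim we prove two bounds, both uniform in $K$ and $\mu$.

*A bound for all $l$.* Fix an integer $N$. If arm $1$ is pulled fewer than $N$ times, it is the final leader, and $m_\infty$ is its rating after $k$ pulls for some $k<N$. Given the history before the $k$-th pull, that rating is normal with standard deviation $1/k$. It lies within $\rho$ of $\mu_1$ with probability at most $\rho k$.

If arm $1$ is pulled at least $N$ times, then $m_\infty\ge\max_{k\le N}\hat\mu_{1,k}$. For $m_\infty<\mu_1+\rho$ to hold, either all these averages are below $\mu_1$, or one of them lies in $[\mu_1,\mu_1+\rho)$. The $k$-th lies there with probability at most $\rho k$. Adding these bounds and using Fact 2,
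$$\Pr(|m_\infty-\mu_1|<\rho)\le N^{-1/2}+\rho N^2.\tag{12}$$

*A bound for large $l$.* Put $u=l^{-3/4}$. In each of the first four rounds of Step 1, compare the pulled arm's new rating with the top rating just before the pull. Given the past, the new rating is normal with standard deviation at least $1/5$. So the two are within $u$ of each other in all four rounds with probability at most $(4u)^4=256\,l^{-3}$.

Suppose they differ by more than $u$ in one of these rounds. If the new rating is the higher one, the price in the next round exceeds $u$. If it is the lower one, that arm is not the leader, so it is pulled again, and its price then exceeds $u$. In either case some arm $i$ receives drift above $lu=l^{1/4}$ at its $k$-th pull, with $k\le6$. Hence
$$m_\infty\ge\hat\mu_{i,k}+l^{1/4}/6.$$

This arm is pulled in one of the first five rounds of Step 1, so it is among the first six arms in the tie-breaking order. The inequality $m_\infty<2$ therefore forces one of at most $36$ fixed normal variables, each with positive mean and variance at most one, to lie below $2-l^{1/4}/6$. By Fact 1, for an absolute constant $A$ and all $l\ge1$,
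$$\Pr(m_\infty<2)\le A\,l^{-3}.\tag{13}$$

For $\rho<1$, the event $|m_\infty-\mu_1|<\rho$ implies $m_\infty<2$. So (13) proves the claim for all $l\ge l_0$, where $l_0$ depends only on $\delta$. For $l<l_0$, choose $N$ and then $\rho$ so that the right side of (12) is at most $\delta/(1+l_0)^2$. ∎
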